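\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rs}{\textsc{rs}}
\begin{document}

\title{Euler's relation in dilute systems: a short proof of the replica
symmetric formula below the percolation threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider random K-satisfiability, $K\ge2$, with a number $\alpha$ of clauses
per variable below the percolation threshold $1/(K(K-1))$. We give a short
proof that the averaged ground state entropy per variable converges to the
cluster series of Semerjian and Cugliandolo, and that this series equals the
replica symmetric (\rs) prediction. The \rs\ formula counts a cluster once for
each variable and $-(K-1)$ times for each clause, so by Euler's relation it
counts every tree exactly once. No enumeration of trees, Bethe formula or
estimate on the local fields is needed. The cluster and replica expansions in
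powers of $\alpha$ therefore agree to all orders. The same proof solves the
Viana-Bray model with mean connectivity $c<1$ and integrable couplings, at any
positive temperature.
\end{abstract}

\section{Introduction}

In a dilute disordered system each variable takes part in a finite number of
interactions, and even the replica symmetric (\rs) order parameter is a whole
probability distribution. Monasson and Zecchina~\cite{MZ} obtained in this way
a prediction for the entropy of random K-satisfiability (K-sat). Semerjian and
Cugliandolo~\cite{SC} computed the same entropy as a sum over finite clusters,
and treated the Viana-Bray spin-glass~\cite{VB} likewise. Their main result is
that, below the percolation threshold, the cluster sum is exact and so is the
\rs\ {\it Ansatz}. For K-sat they compared the two expansions in the clause
density $\alpha$ up to order $\alpha^4$ for $K=2$ and $\alpha^2$ for $K\ge3$,
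and assumed the agreement of the higher orders.

Complete proofs have appeared since, as special cases of wider results.
Following Talagrand's high temperature analysis~\cite{Tal}, dilute models of
low connectivity were solved at all positive temperatures by
interpolation~\cite{GT}, by correlation decay~\cite{MS} and with asymptotic
Gibbs measures~\cite{Pan,BCS}. The solutions of K-sat were counted in
Ref.~\cite{2sat} for $K=2$ and in Ref.~\cite{Ksat} for $K\ge3$. The shortest
argument known to us below the threshold is the one indicated after
Corollary~1.3 of Ref.~\cite{Ksat}: there is no giant cluster, and belief
propagation, with its Bethe formula for the free-energy, is exact on
trees~\cite{MM,DM}.

In this article we show that the Bethe formula and the analysis of messages on
the random formula can both be dispensed with. In their place we use the fact
that a tree with $p$ clauses has $1+(K-1)p$ variables. Counting trees as the
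difference between vertex-rooted and edge-rooted ones is an idea of
Otter~\cite{Otter}. Our observation is that the two terms of the \rs\ entropy
are precisely such a difference. The other ingredients, a branching process and
the recursion for partition functions on a tree, are standard and are derived
where they are used.

We proceed as follows. Section~\ref{model} defines the models and states the
theorem. Section~\ref{method} counts the clusters. Sections~\ref{limit}
and~\ref{rssec} complete the proof of exactness, and Section~\ref{series}
deduces the expansion in $\alpha$. In Section~\ref{disc} we compare with
earlier arguments. Section~\ref{vb} deals with the Viana-Bray model and
Section~\ref{concl} concludes. An Appendix, on which nothing else depends,
treats the finite size corrections, for K-sat at small $\alpha$ and for the
Viana-Bray model at $c<1$.

\section{K-satisfiability}
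\label{model}

Fix $K\ge2$. A formula $F$ has $N$ variables $\sigma_i=\pm1$ and $M$
independent clauses, with $M/N\to\alpha>0$. Each clause acts on $K$ distinct
variables chosen uniformly. It carries an independent random weight $\psi$, a
function of these variables, and $Z(F)$ is the sum over all assignments of the
product of the weights. We treat two cases together.

In {\it K-sat}, $\psi$ vanishes on one of the $2^K$ configurations, chosen
uniformly, and equals $1$ on the others. The quantity of interest is the ground
state entropy $S(F)$, the logarithm of the number of assignments that violate
the fewest clauses. It equals $\ln Z(F)$ when $F$ is satisfiable.

In a {\it soft model}, $\psi$ is positive, $\max|\ln\psi|$ has a finite mean,
and the law of $\psi$ is invariant under permutations of its arguments. We then
set $S(F)=\ln Z(F)$. An example is K-sat at inverse temperature $\beta$, where
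the weight $0$ is replaced by $e^{-\beta}$.

Join each clause to its variables. The {\it clusters} are the connected
components of this bipartite graph, isolated variables included. The
{\it topology} $t$ of a cluster is its isomorphism class, with the weights
ignored. Let $L_t$ and $p_t$ be its numbers of variables and clauses. As in
Ref.~\cite{SC}, $[n_t]$ is the mean number of clusters of topology $t$,
$\langle S_t\rangle$ is the average of $S$ over the weights of one such cluster,
and an over-bar is the average over all the disorder. Since $S$ is additive
over clusters,
\begin{equation}
\overline S=\sum_t[n_t]\,\langle S_t\rangle\;,\qquad
\langle|S_t|\rangle\le B\,(L_t+p_t)\;,
\label{add}
\end{equation}
for a constant $B$. The bound follows from $0\le S\le L_t\ln2$ in K-sat, and
from $|S|\le L_t\ln2+\sum_a\max|\ln\psi_a|$ in a soft model.

The \rs\ prediction involves a law $\pi$ on probability vectors
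$z=(z(+),z(-))$. If one writes $z(\sigma)\propto e^{h\sigma}$, this is the
distribution of the local field $h$. Take $d$ Poisson with mean $K\alpha$,
vectors $z_{aj},z_j$ of law $\pi$ and weights $\psi_a,\psi$, all independent,
and put
\begin{align}
u(\sigma)&=\prod_{a=1}^d\;\sum_{\tau_1,\dots,\tau_{K-1}}
\psi_a(\sigma,\tau_1,\dots,\tau_{K-1})\prod_{j=1}^{K-1}z_{aj}(\tau_j)\;,
\label{u}\\
W&=\sum_{\tau_1,\dots,\tau_K}\psi(\tau_1,\dots,\tau_K)\prod_{j=1}^Kz_j(\tau_j)\;.
\label{W}
\end{align}
Write $|u|=u(+)+u(-)$. The {\it \rs\ equation} requires that $u/|u|$ have law
$\pi$ again; any convention may be used if $u=0$. The predicted value of
$\overline S/N$ is
\begin{equation}
s_{\rm RS}=\E\ln|u|-(K-1)\,\alpha\;\E\ln W\;.
\label{srs}
\end{equation}
For K-sat this is the result of Ref.~\cite{MZ}; compare Eqs.~(1.3) and (1.4) of
Ref.~\cite{Ksat}.

\medskip
\noindent{\bf Theorem.} {\it Let $K\ge2$ and
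$0<\alpha<\alpha_p\equiv1/(K(K-1))$. The following holds for K-sat and for
every soft model.
\begin{enumerate}
\item[(i)] The probability that a given variable lies in a cluster of tree
topology $t$ has a limit $P_t$, and
\begin{equation}
\lim_{N\to\infty}\frac{\overline S}{N}=s(\alpha)\equiv
\sum_{t\ {\rm tree}}\frac{P_t}{L_t}\,\langle S_t\rangle\;,
\label{cluster}
\end{equation}
the series being absolutely convergent.
\item[(ii)] The replica symmetric equation has exactly one solution. For this
solution both averages in (\ref{srs}) are finite and $s_{\rm RS}=s(\alpha)$.
\item[(iii)] The function $s$ is analytic on $[0,\alpha_p)$. Its Taylor series
at $0$ is, to all orders, the series obtained by solving the replica symmetric
equation perturbatively in $\alpha$ and inserting the result in (\ref{srs}).
\end{enumerate}}

\section{The method}
\label{method}

We count each cluster in two ways, from its variables and from its clauses.

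Let $T$ be the random tree grown from a root variable as follows: each variable
receives an independent Poisson number of new clauses, with mean $K\alpha$, and
each clause brings $K-1$ new variables. Generation $k$ contains on average
$c^k$ variables, where
\begin{equation}
c=K(K-1)\,\alpha<1\;.
\end{equation}
Thus $T$ has a finite mean size. So does the tree $T^*$ made of one clause whose
$K$ variables are the roots of independent copies of $T$. Define $P_t$ and $Q_t$
as the probabilities that $T$ and $T^*$ have topology $t$. Both trees being
finite,
\begin{equation}
\sum_{t\ {\rm tree}}P_t=\sum_{t\ {\rm tree}}Q_t=1\;.
\label{norm}
\end{equation}

Now explore the cluster of a given variable of $F$, or of a given clause, by
revealing the clauses that contain one variable after another. After a bounded
number of steps, the $M-O(1)$ clauses not yet seen are independent and uniform
among those that avoid the variables already examined. The number of them that
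contain the next variable is binomial with parameters $M-O(1)$ and
$K/(N-O(1))$, hence asymptotically Poisson with mean $K\alpha$. Their other
variables are new and distinct with probability tending to one. These are the
rules that generate $T$ and $T^*$, and a fixed tree $t$ arises from finitely
many histories, each of bounded length. The two clusters thus have topology $t$
with limiting probabilities $P_t$ and $Q_t$.

By symmetry, these probabilities are exactly $L_t[n_t]/N$ and $p_t[n_t]/M$ at
finite $N$. Therefore $w_t=\lim\,[n_t]/N$ exists, and
\begin{equation}
P_t=L_t\,w_t\;,\qquad\alpha\,Q_t=p_t\,w_t\;.
\label{two}
\end{equation}
Euler's relation for a tree, $L_t-(K-1)p_t=1$, gives the identity on which the
proof rests:
\begin{equation}
w_t=P_t-(K-1)\,\alpha\,Q_t\;.
\label{euler}
\end{equation}

\section{Cluster expansion and replica symmetric entropy}

\subsection{The thermodynamic limit}
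\label{limit}

Let $\mathcal A$ be a finite set of tree topologies. By (\ref{add}), all other
clusters, with or without loops, contribute to $\overline S$ at most $B$ times
their mean total number of variables and clauses. This number is
$N+M-\sum_{t\in\mathcal A}(L_t+p_t)[n_t]$, so (\ref{two}) yields
\begin{equation}
\limsup_{N\to\infty}\Big|\frac{\overline S}{N}
-\sum_{t\in\mathcal A}w_t\langle S_t\rangle\Big|
\le B\Big(1+\alpha-\sum_{t\in\mathcal A}(P_t+\alpha Q_t)\Big)\;.
\end{equation}
By (\ref{norm}) the right-hand side tends to zero as $\mathcal A$ exhausts the
trees. The series converges absolutely because
$\sum_t(L_t+p_t)w_t=1+\alpha$. This proves (i).

\subsection{Exactness of the replica symmetric formula}
\label{rssec}

Put independent weights on the clauses of $T$ and $T^*$. Let $Z_T(\sigma)$ be
the partition function of $T$ with the root fixed to $\sigma$. It is positive,
even for K-sat: moving away from the root, each clause can be satisfied by one
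of its new variables. Hence $S(T)=\ln|Z_T|$, and likewise
$S(T^*)=\ln Z(T^*)$. Both are integrable, by (\ref{add}) and the finite mean
size of the trees.

Let $\pi$ be the law of $Z_T/|Z_T|$. Removing the root of $T$ with its $d$
clauses leaves $(K-1)d$ independent copies $T_{aj}$ of $T$. Removing the
initial clause of $T^*$ leaves $K$ independent copies $T_j$. If the vectors $z$
are replaced by the {\it unnormalized} vectors $Z_{T_{aj}}$ and $Z_{T_j}$, the
expressions (\ref{u}) and (\ref{W}) are just the sums that define $Z_T(\sigma)$
and $Z(T^*)$. They are linear in each vector, so with the normalized vectors
they become
\begin{equation}
u=\frac{Z_T}{\prod_{a,j}|Z_{T_{aj}}|}\;,\qquad
W=\frac{Z(T^*)}{\prod_j|Z_{T_j}|}\;.
\label{ratio}
\end{equation}

In particular $u/|u|=Z_T/|Z_T|$, and $\pi$ solves the \rs\ equation. Uniqueness
follows by the usual argument for finite trees~\cite{AB,BCS}. Given a solution
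$\pi'$, place independent vectors of law $\pi'$ on generation $k$ of $T$, and
iterate the normalized recursion (\ref{u}) up to the root. The result has law
$\pi'$. It equals $Z_T/|Z_T|$ when generation $k$ is empty, which has
probability at least $1-c^k$. Letting $k\to\infty$ gives $\pi'=\pi$.

Finally, take logarithms in (\ref{ratio}) and average, using
$\E[(K-1)d]=c$:
\begin{equation}
\E\ln|u|=\E S(T)-c\;\E S(T)\;,\qquad
\E\ln W=\E S(T^*)-K\,\E S(T)\;.
\end{equation}
Since $c=(K-1)\alpha K$, the two subtracted terms cancel in (\ref{srs}). With
(\ref{euler}) we are left with
\begin{align}
s_{\rm RS}&=\E S(T)-(K-1)\,\alpha\;\E S(T^*)\nonumber\\
&=\sum_{t\ {\rm tree}}\big(P_t-(K-1)\alpha Q_t\big)\langle S_t\rangle
=\sum_{t\ {\rm tree}}w_t\langle S_t\rangle=s(\alpha)\;.
\label{main}
\end{align}
This proves (ii).

\subsection{Expansion in powers of $\alpha$}
\label{series}

The probability of any outcome of $T$ is a product of Poisson weights. It is
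thus a constant times $\alpha^{p_t}e^{-K\alpha L_t}=e^{-K\alpha}x^{p_t}$, where
$x=\alpha e^{-\alpha/\alpha_p}$. The same holds for $T^*$ after multiplication
by $\alpha$. Written as sums over trees, $s$, $\E\ln|u|$ and $\alpha\,\E\ln W$
are therefore $e^{-K\alpha}$ times power series in $x$. We have seen that these
converge absolutely for $\alpha<\alpha_p$, that is for all $0\le x<\alpha_p/e$.
The three functions are then analytic on $[0,\alpha_p)$ and can be expanded at
$\alpha=0$ tree by tree.

In the \rs\ equation, the law of $u/|u|$ depends on $\pi$ only through the terms
with $d\ge1$, which carry a factor $\alpha$. Each order of a perturbative
solution is thus determined by the lower ones. The sum over trees that defines
$\pi$ is such a solution, once expanded in $\alpha$, because the probability of
a tree is that of its root degree times those of its subtrees. Inserting it in
(\ref{srs}) gives the tree by tree expansion of $s_{\rm RS}=s$. This proves
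(iii) and completes the proof of the theorem.

\medskip
For completeness we recover the K-sat coefficients of Ref.~\cite{SC}, by the
same enumeration as there. Let $a_t$ be the number of automorphisms of $t$,
acting on variables and clauses, and $(N)_L=N(N-1)\cdots(N-L+1)$. The mean
number of copies of $t$ in $F$ is
\begin{equation}
m_t=\frac{(N)_{L_t}\,(M)_{p_t}}{a_t\,\binom NK^{p_t}}\;.
\label{copies}
\end{equation}
The other clauses avoid a given copy with limiting probability
$e^{-K\alpha L_t}$, so that $w_t=(K!\,\alpha)^{p_t}e^{-K\alpha L_t}/a_t$.

The trees with $0$, $1$ and $2$ clauses have $a_t=1$, $K!$ and $2((K-1)!)^2$.
With $A=2^K-1$, they have $2$, $A$ and $(A^2\pm1)/2$ solutions, the two signs
being equally likely. Hence
\begin{equation}
s=\ln2+\alpha\ln(1-2^{-K})+\frac{K^2\alpha^2}{4}\ln(1-A^{-4})+O(\alpha^3)\;.
\label{sK}
\end{equation}
For $K=2$ the trees of Table~\ref{tab} give
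\begin{align}
s={}&\ln2+\alpha\ln\frac34+\alpha^2\ln\frac{80}{81}
+\frac{\alpha^3}{3}\ln\frac{3^{29}\,7^6}{2^{28}\,5^{15}}\nonumber\\
&+\frac{\alpha^4}{12}
\ln\frac{2^{225}\,5^{160}\,11^{36}\,13^{24}\,17}{3^{216}\,7^{168}}
+O(\alpha^5)\;.
\label{s2}
\end{align}
These agree with Eqs.~(16) and (11) of Ref.~\cite{SC}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|c|c|l|}
\hline
topology & $L_t$ & $a_t$ & equally likely values of $Z$\\
\hline
point & 1 & 1 & 2\\
link & 2 & 2 & 3\\
path & 3 & 2 & 4, 5\\
path & 4 & 2 & 5, 7, 7, 8\\
star & 4 & 6 & 6, 6, 6, 9\\
path & 5 & 2 & 6, 9, 9, 10, 11, 11, 12, 13\\
fork & 5 & 2 & 7, 8, 8, 10, 10, 11, 13, 14\\
star & 5 & 24 & 8, 8, 8, 10, 10, 10, 10, 17\\
\hline
double link & 2 & 4 & 2, 2, 2, 3\\
triangle & 3 & 6 & 2, 3, 3, 3, 4, 4, 4, 4\\
double link with a leaf & 3 & 2 & 2, 3, 3, 3, 3, 4, 4, 5\\
\hline
\end{tabular}
\caption{Small clusters of 2-sat. The mean of $\ln Z$ over each list is
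$\langle S_t\rangle$. The last three rows are used only in the Appendix.}
\label{tab}
\end{center}
\end{table}

\section{Discussion}
\label{disc}

The belief propagation argument shares with ours the exploration of a cluster
and the recursion (\ref{u}). Written out in full, it has three further steps.
One proves the Bethe formula, which expresses $\ln Z$ of every tree through the
messages sent in both directions along its edges~\cite{MM,DM}. One identifies
the limiting joint law of the messages that enter a variable or a clause of
$F$. One then justifies the limit in averages of logarithms of these messages,
which are unbounded for hard clauses, while discarding the clusters with loops.

Here the first step is replaced by Euler's relation. This is possible because
we average first: the normalizations in (\ref{ratio}) all have the same law,
and their cancellation is only the equality $c=(K-1)\alpha K$. The other two
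steps do not arise, since no message is defined on $F$. The limit $N\to\infty$
is taken only in the cluster counts, and the normalization (\ref{norm}) shows
that all remaining clusters are negligible. For the same reason we need no
theorem on the size of the largest cluster, on which Ref.~\cite{SC} relies.

The replica calculation of Ref.~\cite{MZ} sends $N$ to infinity before $\beta$.
Below $\alpha_p$ this does not change the answer. On a tree, the K-sat partition
function $Z_\beta$ tends to the number of solutions and obeys
$0\le\ln Z_\beta\le L_t\ln2$. By dominated convergence in (\ref{cluster}), the
\rs\ value of $\overline{\ln Z_\beta}/N$ tends to the ground state entropy per
variable as $\beta\to\infty$.

Our proof stops at $\alpha_p$, where the mean size of $T$ diverges. Whether the
\rs\ entropy survives percolation was left open in Ref.~\cite{SC}. It is now
known, by much longer arguments, to hold for all $\alpha<1$ when
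$K=2$~\cite{2sat}, and up to the Gibbs uniqueness threshold when
$K\ge3$~\cite{Ksat}. A recent preprint reaches the condensation threshold for
large $K$~\cite{HLY}. We do not reprove these results, nor the case
$\alpha=\alpha_p$ of Ref.~\cite{BCS}.

\section{Dilute spin glasses: the Viana-Bray model}
\label{vb}

In this model each pair of spins is linked independently with probability
$c/N$. A link has weight $\psi(\sigma,\tau)=e^{\beta J\sigma\tau}$, with
independent couplings $J$ of a common law. We assume $0<c<1$, $\beta<\infty$
and $\overline{|J|}<\infty$.

These are the weights of a soft model with $K=2$ and $\alpha=c/2$, and only the
ensemble of graphs differs. In the exploration, the number of new neighbors of
a spin is binomial with parameters $N-O(1)$ and $c/N$, so it has the same
Poisson limit. A given clause now means a given pair conditioned to be linked,
and $M$ is replaced by its mean $c(N-1)/2$. With these changes
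Eq.~(\ref{two}) and the rest of the proof hold as they stand.

If every $z$ equals $(\frac12,\frac12)$, then
$u(\pm)=\prod_a\cosh\beta J_a$ and $W=\cosh\beta J$. The paramagnetic law thus
solves the \rs\ equation, and by (ii) it is the only solution.
Equation~(\ref{srs}) gives the exact free-energy per spin,
\begin{equation}
-\beta f=\lim_{N\to\infty}\frac{\overline{\ln Z}}{N}
=\ln2+\frac c2\;\overline{\ln\cosh\beta J}\;.
\end{equation}
In Ref.~\cite{SC} the cluster series is reduced to two sums, which are evaluated
with Cayley's formula and Lagrange inversion. In our notation they are
$\sum_tL_tw_t=1$ and $\sum_tp_tw_t=c/2$. By (\ref{two}), they say that $P$ and
$Q$ are probability distributions.

\section{Conclusions and perspectives}
\label{concl}

Below the percolation threshold, the \rs\ formula and the cluster expansion are
two ways of counting the same trees. The site term roots a tree at a variable,
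the clause term roots it at a clause, and the coefficient $K-1$ between them is
the one in Euler's relation. The interactions enter only through additivity,
the bound (\ref{add}) and the positivity of partition functions on trees. This
is why hard clauses require no more work than soft ones.

Above the threshold the tree $T$ is infinite with positive probability, and the
two terms of (\ref{main}) lose their meaning. It would be interesting to find a
regularization of their difference that gives equally short proofs in that
regime.

\section*{Appendix: finite size corrections}

\noindent{\it K-sat.} Fix a rational $0<\alpha<1/(2eK^2)$ and let $M=\alpha N$.
We show that $\overline S=Ns(\alpha)+s_1(\alpha)+o(1)$, with
\begin{equation}
s_1=-\frac\alpha2\big(1+(K-1)^2\alpha\big)\,s''(\alpha)
+\sum_{t:\;L_t=(K-1)p_t}\frac{(K!\,\alpha)^{p_t}}{a_t}\,\langle D_t\rangle\;.
\label{s1}
\end{equation}
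The sum runs over the topologies with one loop, and $D$ is defined by the
inclusion-exclusion familiar from linked cluster expansions. For a set $X$ of
clauses involving $L$ variables, let $G(X)=S(X)-L\ln2$ and
$D(X)=\sum_{Y\subset X}(-1)^{|X\setminus Y|}G(Y)$. By additivity $D(X)$ vanishes
unless $X$ is connected, and $|D(X)|\le2^pKp\ln2$ if $X$ has $p$ clauses.
Inverting the definition of $D$ gives
\begin{equation}
\overline S=N\ln2+\sum_{t:\;p_t\ge1}m_t\,\langle D_t\rangle\;.
\label{mob}
\end{equation}

For a tree with $p$ clauses, (\ref{copies}) reads
$m_t=N(K!\,\alpha)^pr_t/a_t$, where
\begin{gather*}
r_t=1-\frac{p(p-1)}{2N}\Big(\frac1\alpha+(K-1)^2\Big)+O_t(N^{-2})\;,\\
1-\frac{p^2}{M}-\frac{L_t^2}{N}\le r_t\le1\;.
\end{gather*}
With one loop $m_t\to(K!\,\alpha)^p/a_t$, and with more loops $m_t\to0$.

To sum these limits, note that $p$ connected clauses overlap along one of
$p^{p-2}$ spanning trees, and that a new clause meets a given one with
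probability at most $K^2/N$. Hence
$\sum_{t:\,p_t=p}m_t\le N(eK^2\alpha)^p$. Letting $N\to\infty$, the sum of
$(K!\,\alpha)^p/a_t$ over the trees with $p$ clauses is at most
$(eK^2\alpha)^p$. If there is a loop, one of the $p$ clauses also contains a
second earlier variable, and its factor $K^2/N$ is replaced by $p(K^2/N)^2$. The
sum of $m_t$ over the topologies with $p$ clauses and at least one loop is thus
at most $(eK^2\alpha)^p$ as well. Since $2eK^2\alpha<1$, dominated convergence
applies to (\ref{mob}). The coefficient of $N$ is a power series in $\alpha$,
which equals $s$ by the theorem, and the next term is (\ref{s1}).

By (\ref{sK}), $s_1=-\frac14K^2\alpha\ln(1-A^{-4})+O(\alpha^2)$. For $K=2$,
Table~\ref{tab} gives for the sum in (\ref{s1})
\[
\frac{\alpha^2}{4}\ln\frac{2^{11}}{3^7}
+\frac{\alpha^3}{2}\ln\frac{3^{35}}{2^{30}\,5^{11}}+O(\alpha^4)\;.
\]
Together with (\ref{s2}), these reproduce the expansions (17) and (14) of
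Ref.~\cite{SC}.

\medskip
\noindent{\it Viana-Bray model.} Under the assumptions of Section~\ref{vb},
\begin{align}
\overline{\ln Z}={}&N\ln2+\frac{c(N-1)}{2}\;\overline{\ln\cosh\beta J}
\nonumber\\
&+\sum_{l\ge3}\frac{c^l}{2l}\;
\overline{\ln\Big(1+\prod_{i=1}^l\tanh\beta J_i\Big)}+O(1/N)\;.
\label{vbN}
\end{align}
Sums over loops of this kind were derived by the replica and cavity methods in
Ref.~\cite{Fer}. To prove (\ref{vbN}), subtract from $\ln Z$ a term $\ln2$ per
spin and $\ln\cosh\beta J$ per link. By spin reversal symmetry the remainder is
additive over the blocks of the graph, that is, its bridges and 2-connected
components. A bridge contributes $0$, a block that is a cycle contributes
$\ln(1+\prod\tanh\beta J)$, and any block contributes at most $2\beta\sum|J|$ in
absolute value.

The mean number of cycles of length $l$ is $(N)_l(c/N)^l/(2l)\le c^l/(2l)$. A
cycle fails to be a block only if two of its sites are joined by a path using
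none of its links. Summing over such paths bounds the conditional probability
of this event by $l^2c/((1-c)N)$. Every link of a block other than a bridge or
a cycle lies on a cycle of this sort. The total error is therefore
$O(N^{-1}\sum_ll^2c^l)$, which proves (\ref{vbN}).

The correction printed in the arXiv version of Ref.~\cite{SC} has an additional
term $c^3(\frac43\ln2+\overline{\ln\cosh\beta J})$. It should be removed, as
(\ref{vbN}) shows; at $\beta=0$, for instance, $\ln Z=N\ln2$ exactly.

\end{document}
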